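# The Quadratic Penalty Path and the Scholtes-Type Regularization Path for Cardinality-Constrained Optimization Are PSPACE-Hard to Follow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalty and regularization methods for cardinality-constrained optimization problems solve a one-parameter family of nonlinear programs. With warm starts and small parameter steps, they trace a path of KKT points. We prove that the end point of this path is PSPACE-hard to determine, both for the penalty term $\sum_i x_i^2y_i^2$ and for the Scholtes-type regularization. This holds for strongly convex quadratic objectives with bounded condition number, no side constraints, and cardinality bound one. On the hard instances, the path starts at the unconstrained minimizer and has no turning point, bifurcation or jump. It consists of strict local minimizers that satisfy LICQ and the strong second-order sufficient condition. Deciding whether it ends at the global minimizer is PSPACE-hard, although that minimizer can be found by comparing $n$ numbers. We also show that the active set can change $2^{\Omega(n)}$ times. These are worst-case results for the exact path, and the instances contain exponentially close ties.

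**Keywords:** Cardinality constraint, Penalty method, Regularization method, Path following, Strong regularity, PSPACE

## 1 Introduction

We study the cardinality-constrained optimization problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad \|x\|_0\le S, \tag{CCOP}$$

where $\|x\|_0$ counts the nonzero entries of $x$. For a convex quadratic $f$, this is the subset selection problem of regression. We write $e$ for the all-ones vector, $e_i$ for the unit vectors, and $a_+=\max\{a,0\}$.

Burdakov, Kanzow and Schwartz [2] express the cardinality constraint through the conditions $x_iy_i=0$, $e^Ty\ge n-S$ and $0\le y\le e$. Broesamle [1] gives a general class of functions with which the products $x_iy_i$ can be penalized or relaxed. The member that performs best in his experiments leads to

$$\min_{x,y}\ f(x)+\rho\sum_{i=1}^n x_i^2y_i^2\quad\text{s.t.}\quad e^Ty\ge n-S,\quad 0\le y\le e, \tag{PEN($\rho$)}$$

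with $\rho\uparrow\infty$. Used as a relaxation, the same function gives, after a change of parameter, the Scholtes-type regularization [3, 4]

$$\min_{x,y}\ f(x)\quad\text{s.t.}\quad -t\le x_iy_i\le t\ \ \text{for all } i,\quad e^Ty\ge n-S,\quad 0\le y\le e, \tag{REG($t$)}$$

with $t\downarrow0$.

The convergence theory in [1, 3] shows that feasible limits of KKT points are stationary. Local results near a given solution are available in [4–6], and recent work provides stronger stationarity guarantees [7] and large-scale homotopy solvers [8]. None of this says *which* local solution is reached. Yet in [1] both methods find the global minimizer of a test problem from all 441 starting points, and the penalty method solves all 96 Rosenbrock instances globally. One would like a criterion that explains when this happens.

The natural object for such a criterion is the path of KKT points that starts at the unconstrained minimizer. The classical obstacles to following a path are its singularities [9]. We show that a computational obstacle remains when there are no singularities. For strongly convex quadratic $f$ and $S=1$, a path of strongly regular local minimizers of either subproblem can carry out an arbitrary polynomial-space computation. It reaches the global minimizer exactly when the computation accepts. Hence, unless NP = PSPACE, success of the path cannot be characterized by short, efficiently checkable certificates.

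Convex regularization paths can have exponentially many pieces [10, 11], but each of their points solves a convex problem and can be computed directly. PSPACE-hardness is known for homotopy methods for fixed points and games [12], and for the trajectory of the simplex method [13]. Finding some KKT point of a nonconvex quadratic program is CLS-complete [14]. We know of no earlier PSPACE-hardness result for a continuous branch of strongly regular local minimizers traversed with a monotone parameter.

Our construction borrows several ideas. These are reversible simulation from Bennett [15], clocked bistable elements from Keyes and Landauer [16], winner-take-all pairs from threshold-linear networks [17], and geometrically decreasing gate weights as in [14].

Section 2 collects preliminaries. Section 3 constructs a parametric quadratic program whose local minimizer runs a reversible computation. Section 4 shows how this program can decide a tie between variables that compete for the support. Sections 5 and 6 create such a tie for the penalty method and for the regularization method. The main results are Theorems 5.1 and 6.1 and Corollary 6.2.

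## 2 Preliminaries

### 2.1 Regular paths

**Definition 2.1** A KKT point is *regular* if it satisfies LICQ and the strong second-order sufficient condition. The latter requires the Hessian of the Lagrangian to be positive definite on the null space of the gradients of the equality constraints and of the inequality constraints with positive multiplier. A *regular path* on an interval assigns, continuously, a regular KKT point to each parameter value.

Regular KKT points are strict local minimizers. We use Robinson's stability theorem [18, Theorems 2.1 and 4.1]. It provides a neighborhood of a regular KKT point in which every sufficiently $C^2$-close problem has exactly one KKT point. This point is regular and depends continuously on the problem.

Two consequences follow. The graph of a regular path is a connected component of the set of all pairs (parameter, KKT point) over its interval. By compactness, a regular path on a compact interval persists under uniformly small perturbations.

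### 2.2 Reduction to the simplex

From now on, $S=1$ and, up to a constant,

$$f(x)=x^TQx-2b^Tx,\qquad Q\succ0 .$$

The global minimizers of (CCOP) are the points $(b_i/Q_{ii})e_i$ for which $b_i^2/Q_{ii}$ is largest. Put $z=e-y$, $Y=\operatorname{diag}(y)$ and $\Delta=\{z\ge0:e^Tz=1\}$.

For $z\in\Delta$, minimize the subproblem over $x$ and define *scores* $p_i$ as follows:

$$\text{PEN}(\rho):\quad x=(Q+\rho Y^2)^{-1}b,\qquad p_i=y_ix_i^2,$$

$$\text{REG}(t):\quad x=\arg\min\{f(x):|x_i|y_i\le t\ \text{for all } i\},\qquad p_i=\tfrac12x_i^2|\partial_if(x)| .$$

In both cases $p$ is a positive multiple of the negative gradient of the minimal value with respect to $z$.

We call $\theta=\max_ip_i$ the *level* and $J=\{i:p_i=\theta\}$ the *tied set*. A point $z\in\Delta$ is an *equilibrium* if its support lies in $J$. For smooth scores of gradient type, equilibria are KKT points on $\Delta$, and regularity means

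$$-d^TD_zp\,d>0\quad\text{for all } d\ne0\text{ with }\operatorname{supp}(d)\subseteq J,\ e^Td=0. \tag{1}$$

**Lemma 2.2** *An equilibrium with $\theta>0$ gives a KKT point $(x,y)$ of the subproblem at which LICQ holds.*

*a) For PEN($\rho$), this point is regular if (1) holds.*

*b) For REG($t$), it is regular if (1) holds for the smooth scores obtained by keeping the bounds on $x$ with positive multiplier as equations and dropping the other bounds. If $x_i>0$ on $J$, another sufficient condition is*

$$d^TQd>2\theta\sum_{i\in J}\frac{d_i^2}{x_i^3}\quad\text{for all } d\neq0\text{ with }\sum_{i\in J}\frac{d_i}{x_i^2}=0. \tag{2}$$

*Proof* If $y_i=0$, then $i$ is tied and has score zero. Hence $y>0$. Up to the factor $2\rho$ or $2/t$, the multiplier of $e^Ty\ge n-1$ is $\theta$, and that of $y_i\le1$ is $\theta-p_i$. LICQ holds because $y>0$ and $y\ne e$.

Eliminating the $x$-direction from the Hessian of the Lagrangian by a Schur complement gives (1). For (2), let $(d,d')$ be a direction in the relevant null space. Then $d'_i=-td_i/x_i^2$ on $J$, and $d_i'=0$ elsewhere. The multiplier of $x_iy_i\le t$ is $2\theta/(tx_i)$ for $i\in J$. The Hessian form is therefore twice the difference of the two sides of (2). □

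**Lemma 2.3** *Let the scores depend on a parameter $s$ in an interval, and let $\mathcal T$ be a closed set of pairs $(s,z)$. Suppose that every equilibrium in $\mathcal T$ is regular and has a neighborhood in which all equilibria belong to $\mathcal T$. Then every equilibrium in $\mathcal T$ lies on a regular path in $\mathcal T$ that is defined on the whole interval.*

*Proof* Robinson's theorem gives a local path. Suppose that a maximal path stops at a parameter value in the interval. Since $\Delta$ is compact, the path has a cluster point there. This point is an equilibrium in $\mathcal T$, so it is regular, and its unique local branch extends the path. □

### 2.3 A PSPACE-hard problem

The following lemma is a form of Bennett's reversible simulation [15].

**Lemma 2.4** *The following problem is PSPACE-hard. The input consists of Boolean circuits for a permutation $\pi$ of bit strings and for $\pi^{-1}$, a string $\omega^0$, and an integer $T\ge1$ in binary. With $\omega^i=\pi^i(\omega^0)$, the answer is the first bit of $\omega^T$.*

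*Proof* The result of a polynomial-space computation is the first bit of $C^{2^r}(a)$, for a circuit $C$, a string $a$ and a polynomially bounded $r$. Take auxiliary registers $R_1,\dots,R_r$, initially zero. Let $P_0(A,B)$ be the instruction $B\leftarrow B\oplus C(A)$, and let $P_i(A,B)$ be the sequence

$$P_{i-1}(A,R_i),\quad P_{i-1}(R_i,B),\quad P_{i-1}(A,R_i).$$

By induction, $P_i(A,B)$ adds $C^{2^i}(A)$ to $B$ and restores the auxiliary registers. Thus $P_r$ is a list of $T=3^r$ involutions, each computable from its position in polynomial time. Add a cyclic counter. Let $\pi$ execute the instruction addressed by the counter, if there is one, and then increment the counter. Start with $A=a$ and all other bits zero, and list $B$ first. □

We fix an instance of this problem. The letter $\Lambda$ denotes bounds of the form $2^{\mathrm{poly}}$, with a fixed polynomial in the length of the instance. Its value may increase from line to line. It never depends on the parameter $\varepsilon$ introduced in Section 4.

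## 3 A quadratic program that computes

We construct rational $H=H^T$ and $c$ such that a local minimizer of

$$\min_u\ \tfrac12u^THu+c^Tu\quad\text{s.t.}\quad u\ge0,\quad e^Tu=\lambda \tag{3}$$

runs through $\omega^0,\dots,\omega^T$ as $\lambda$ increases from zero. It then records the answer, undoes the computation, and concentrates all its mass in one variable.

### 3.1 The network

There are $N$ variables. One of them is a slack $u_0$. The others are grouped into *units* $k=0,\dots,M$ of two kinds:

- A *gate* has one variable.
- A *latch* has two variables, called rails 0 and 1. Each rail is assigned a gate, called its *hint*.

Let $\mu_k$ be the sum of the variables of unit $k$. The unit has an *input* $\ell_k$, which is an affine function of $\lambda$ and the variables of earlier units. The intended behavior is $\mu_k=(\ell_k)_+$, with a latch using only one rail.

Set $\tau_i=4i+5$. The integer $L$ is chosen below. The units are, in order, the following.

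1. *Output latch.* Unit 0 has input $2(\lambda-L)$. Its rails have indices $o_0,o_1$. We put $\tau=\tau_T+\lambda-L-\mu_0$.

2. *Two initial gates.* Their inputs are $\tau$ and $\tau-1$. The difference of their intended values is 1 for $\tau\ge1$.

3. *Clock gates.* For $\kappa\in\{0,1\}$ and $1\le\tau\le\tau_T$, these compute
$$\alpha_\kappa(\tau)=\big(4-\operatorname{dist}(\tau,\{\tau_i:i\ge0,\ i\equiv\kappa \bmod 2\})\big)_+$$
and the direction signal $\min\{1,2(\alpha_\kappa(\tau+1)-1)_+\}$. This takes $O(\log (T+1))$ gates. Indeed, the distance to a centered progression with $2^r$ terms and spacing 8 is obtained by applying $a\mapsto|a|$ and then $a\mapsto|a-4\cdot2^i|$ for $i=r-1,\dots,0$. In the inputs, we replace $\tau$ by the first initial gate and the constant 1 by the difference of the initial gates. By homogeneity, $\alpha_\kappa$ is then also computed correctly, as zero, for $\tau\le1$.

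4. *Two registers.* Register $\kappa$ has one latch per bit, each with input $\alpha_\kappa-1$.

5. *Readers.* Each register rail $a$ feeds two gates with inputs $2a-1$ and $2a-2$. Their difference is 0 for $a=0$ and 1 for $a\ge1$. No other input involves a register rail.

6. *Logic gates.* These simulate Boolean circuits on the reader differences and the direction signals, with the same substitute for the constant 1. Let $\omega$ be the string read from register $1-\kappa$. The hints of register $\kappa$ encode $\pi(\omega)$ if its direction signal is 1, and $\pi^{-1}(\omega)$ if the signal is 0. They encode $\omega^0$ if register $1-\kappa$ is empty. The hints of the output latch encode the first bit of register $T\bmod2$. A bit is encoded by giving its rail the hint 1 and the other rail the hint 0.

For $k\ge3$, the input $\ell_k$ involves neither $\lambda$ nor unit 0, and its constant term is nonpositive.

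Let $o\in\{o_0,o_1\}$ be the rail that corresponds to the answer. The *ideal state* $\bar u(\lambda)$ is defined as follows. Rail $o$ carries $\min\{\lambda,2(\lambda-L)_+\}$, so that

$$\bar\tau=\tau_T-\min\{|\lambda-L|,L\}.$$

Every later unit carries the positive part of its input. If $|\bar\tau-\tau_i|<4$, register $i\bmod2$ uses the rails given by $\omega^i$, and its other rails are called *forbidden* at $\lambda$. The output rail other than $o$ is always forbidden. The slack brings the total to $\lambda$.

The function $\bar u$ is continuous. Units $1,\dots,M$ vanish for $\bar\tau\le0$. Their total has an integer bound $R\le\Lambda$ that does not depend on $L$. Choose $L=\tau_T+R+3$. Then

$$\bar u_0\ge1\ \text{ if }|\lambda-L|\le L-1,\qquad \bar\tau\le-2\ \text{ otherwise}. \tag{4}$$

**Lemma 3.1** *If the ideal input of a latch lies in $[-\frac14,\frac14]$, then one of its rails is forbidden. The ideal hint of that rail is 0, and the ideal hint of the other rail is 1.*

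*Proof* For a register latch, $|\bar\tau-\tau_i|\in[\frac{11}4,\frac{13}4]$ for the relevant $i$. If $\bar\tau<\tau_i$, the direction signal is 1. The other register then holds $\omega^{i-1}$ with amplitude at least $\frac74$, or it is empty and $i=0$. If $\bar\tau>\tau_i$, the signal is 0 and the other register holds $\omega^{i+1}$ with amplitude at least $\frac74$. In all cases the hints encode $\omega^i$.

For the output latch, $\bar\tau\ge\tau_T-\frac18$, so $\omega^T$ is read correctly. □

### 3.2 Properties of the quadratic program

Let $W\ge2$ be an integer bound on the absolute coefficients of the variables in all inputs. Put

$$\beta=\tfrac1{100}(2NW)^{-M-1},\qquad \delta=\frac{\beta}{24LW},\qquad \eta=\delta^{M+1}.$$

Writing $a_0,a_1$ for the rails of a latch and $h_0,h_1$ for their hints, define

$$E(u,\lambda)=\sum_{k=0}^M\delta^k\Big(\tfrac12\mu_k^2-\mu_k(\ell_k-\beta)\Big)+\sum_{\text{latches }k}\Big(\delta^ka_0a_1-\eta(a_0h_0+a_1h_1)\Big)-\frac\eta{10}u_{o_1}.$$

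Define $H$ and $c$ by $\frac12u^THu+c^Tu=E(u,e^Tu)$. They are computable in polynomial time, without knowledge of the answer. By inspection,

$$H_{o_0o_0}=H_{o_1o_1}=-3,\qquad H_{jj}\ge-1\ \ (j\ne o_0,o_1),\qquad c_{o_1}<c_{o_0}. \tag{5}$$

Call $u\ge0$, with $\lambda=e^Tu$, *admissible* in the following two cases:

- $\lambda\le4L$, $\|u-\bar u(\lambda)\|_\infty\le\frac12$, and all rails forbidden at $\lambda$ vanish;
- $\lambda>4L$ and $u=\lambda e_o$.

Each rail is forbidden on a relatively open set of values of $\lambda$. Hence the admissible set is closed.

**Lemma 3.2** *Let $u$ be admissible with $\lambda\le4L$. Suppose that $w\ge0$, $w^Tu=0$ and*

$$\|w-Hu-c-\nu e\|_\infty\le\eta/10$$

*for some $\nu\in\mathbb R$. Put $J=\{j:w_j=0\}$. Then the following hold.*

*a) $\|u-\bar u(\lambda)\|_\infty\le\frac1{100}$. The set $J$ contains no forbidden rail and no rail of a latch whose ideal input is at most $-\frac14$.*

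*b) Every $u'\ge0$ that is sufficiently close to $u$ and supported in $J$ is admissible.*

*c) $d^THd\ge\eta\|d\|^2$ whenever $\operatorname{supp}(d)\subseteq J$ and $e^Td=0$.*

*Proof* We have $Hu+c=\nabla_uE+(\partial_\lambda E)e$, and $E(\cdot,\lambda)$ does not involve the slack. Subtracting the slack row gives $|w_j-w_0-\partial_jE|\le\eta/5$.

Let $j$ belong to unit $k$. Write $a'$ for the other rail if this unit is a latch, and put $a'=0$ otherwise. Then

$$\delta^{-k}(w_j-w_0)=\mu_k+a'-\ell_k+\beta+r_j,\qquad |r_j|\le\delta(W\lambda+\lambda+1)\le\beta/2. \tag{6}$$

The three terms in the bound account for later units, for hints, and for the remaining errors.

*Part a), case $|\lambda-L|\le L-1$.* By (4), $u_0>0$, and so $w_0=0$. Consider a gate, or a latch with a forbidden rail. Complementarity and (6) give $|\mu_k-(\ell_k)_+|\le2\beta$. A latch without a forbidden rail has ideal input $-1$. If its actual input is negative, (6) forces both rails to vanish.

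By induction on $k$, the error in unit $k$ is at most $2\beta(2NW)^k$. Thus all variables, including the slack, and all inputs are within $\frac1{100}$ of their ideal values.

Now consider a latch with ideal input $\bar\ell$. If $\bar\ell\le-\frac14$, both multipliers are positive by (6). Otherwise let $j$ be its forbidden rail and $i$ its other rail.

If $\bar\ell\ge\frac14$, then (6) gives $\delta^{-k}(w_j-w_i)\ge u_i-\beta>0$.

If $|\bar\ell|\le\frac14$, the inputs of later units contribute exactly zero to $\partial_jE-\partial_iE$. For a register latch, this is because all its readers have negative input and vanish. For the output latch, it is because later inputs involve only $\mu_0$. Lemma 3.1 therefore yields

$$w_j-w_i\ge\delta^ku_i+0.98\eta-\eta/5-\eta/10>0.$$

In either case $w_j>0$.

*Part a), case $|\lambda-L|>L-1$.* Here $\tau\le-1$, by (4) and admissibility. Using $w_0\ge0$ in (6), induction shows that every unit $k\ge1$ has nonpositive input, has positive multipliers, and vanishes.

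If $\lambda<1$, the same holds for unit 0, and $u=\bar u(\lambda)$.

If $\lambda>2L-1$, then $u_o>0$ and $u_0+u_o=\lambda$. Equation (6) becomes

$$w_0=2(\lambda-L)-u_o-\beta-r_o. \tag{7}$$

Complementarity for the slack shows that $u_o$ is within $2\beta$ of $\min\{\lambda,2(\lambda-L)\}$. The forbidden output rail has multiplier at least $u_o-\beta>0$. This proves a).

*Part b).* A rail that is forbidden arbitrarily near $\lambda$ is either forbidden at $\lambda$ or belongs to a latch with ideal input $-1$. By a), it is not in $J$. The distance bound in a) has room to spare. Finally, if $\lambda=4L$, then (7) gives $w_0>0$, so $J=\{o\}$.

*Part c).* Since $e^Td=0$, we have $d^THd=d^T\nabla_{uu}^2E\,d$. The set $J$ contains at most one variable from each unit. Scale the variable of unit $k$ by $\delta^{k/2}$. On $J\setminus\{0\}$, the scaled Hessian has unit diagonal, and its other entries have modulus at most $W\sqrt\delta+\delta\le1/(2N)$. Hence

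$$d^THd\ge\tfrac12\delta^M\sum_{j\ne0}d_j^2\ge\frac{\delta^M}{2N}\|d\|^2\ge\eta\|d\|^2.\qquad\square$$

**Lemma 3.3** *For $\lambda\ge4L$, $u=\lambda e_o$ and $j\ne o$, we have $(Hu+c)_j-(Hu+c)_o\ge\lambda/4$.*

*Proof* At this point all inputs $\ell_k$ with $k\ge1$ are nonpositive. Direct differentiation gives $\partial_oE\le2L-\lambda+\beta$ and $\partial_jE\ge-\eta\lambda$. □

## 4 A general embedding result

Consider two *incumbents* with masses $z_1,z_2$ and $N$ *candidates* with mass vector $v$, where $z_1+z_2+e^Tv=1$. The candidates are indexed like the variables in (3), with labels distinct from 1 and 2. They are identical up to a perturbation of size $\varepsilon$.

At the parameter value $s=0$, all candidates reach the level simultaneously, and their own curvature vanishes. The perturbation then decides which of them prevails. The following condition makes this precise.

**Condition 4.1** *Let $I=[s_-,s_+]$ with $s_-<0<s_+$. All scores are of gradient type. The incumbents have smooth scores $q(s,z_1,z_2)$, and $\psi(s,m)$ is a smooth function. The objects $I,q,\psi$ and the constant $\gamma>0$ do not depend on the instance.*

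*A) The system of three coordinates with scores $(q_1,q_2,\psi)$ has a regular path $(z_1^*,z_2^*,m^*)$ on $I$, with level $\theta^*$. For $s<0$, we have $m^*(s)=0$ and $\theta^*(s)>\psi(s,0)$. For $s\ge0$,*

$$m^*(s)\ge\gamma s,\qquad \theta^*(s)-\psi(s,0)\ge\gamma s^2 .$$

*B) At $s=0$, both $z_1^*$ and $z_2^*$ are positive, $D_zq$ is negative definite, and $\partial_m\psi(0,0)=0$.*

*C) The candidates have scores*

$$p_j=\psi(s,v_j)+\varepsilon P_j(\varepsilon,s,v,\varepsilon^2).$$

*The map $P(\varepsilon,s,v,\zeta)$ and its derivatives up to order two are bounded by $\Lambda$ for $0\le\varepsilon,\zeta\le1/\Lambda$, $s\in I$, $v\ge0$ and $e^Tv\le m^*(s)+\gamma$. Moreover, $P(\varepsilon,s,0,0)=0$, and the linearization of $P$ at the origin is $-(Hv+\zeta c)$.*

**Theorem 4.2** *Assume Condition 4.1. For $\varepsilon=2^{-\mathrm{poly}}$ with a sufficiently large fixed polynomial, the system of incumbents and candidates has a regular path on $I$ with the following properties.*

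*a) $v(s_-)=0$, and $v(s_+)$ is a positive multiple of $e_o$.*

*b) The triple $(z_1,z_2,e^Tv)$ and the level are within any prescribed fixed tolerance of $(z_1^*,z_2^*,m^*)$ and $\theta^*$.*

*c) The support of $v$ changes at least $T$ times.*

*Proof* Write $m=e^Tv$. By B), the equations $q_1=q_2=\theta$ and $z_1+z_2=1-m$ locally determine $z_1,z_2,\theta$ as smooth functions of $(s,m)$, with $\partial_m\theta>0$. After this elimination, the equilibrium conditions are

$$v\ge0,\qquad w:=\theta(s,m)e-p\ge0,\qquad v^Tw=0 .$$

Regularity means that

$$(\partial_m\theta)\,ee^T-D_vp \tag{8}$$

is positive definite on the coordinates in $J=\{j:w_j=0\}$.

Put $\Gamma(s,m)=\theta(s,m)-\psi(s,m)$. Near the origin, $\partial_m\Gamma$ is bounded below by a positive constant. The zero $\hat m(s)$ of $\Gamma$ equals $m^*(s)$ for small $s\ge0$, so $\hat m'(0)>0$. Fix a small constant $m_0>0$. Then fix a small constant $s_0>0$ such that $|\hat m(s)|<m_0/2$ for $|s|\le s_0$. By C) and Taylor's theorem,

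$$P=-(Hv+\varepsilon^2c)+O\big(\Lambda(\varepsilon+|s|+m)(m+\varepsilon^2)\big),\qquad D_vP=-H+O\big(\Lambda(\varepsilon+|s|+m)\big). \tag{9}$$

We apply Lemma 2.3 on $[-s_0,s_0]$ to the set $\mathcal T$ on which $m\le m_0$ and $u=v/\varepsilon^2$ is admissible. Take an equilibrium in $\mathcal T$. If $J$ is empty, it is regular, and all nearby equilibria have $v=0$. Suppose now that $J\neq\emptyset$.

*Case $m\le4L\varepsilon^2$.* An equation $w_j=0$ gives $|\Gamma(s,0)|\le\Lambda\varepsilon^2$, and hence $|s|\le\Lambda\varepsilon^2$. By B), $\psi(s,v_j)=\psi(s,0)+O(\Lambda\varepsilon^4)$. Thus, for some scalar $\nu$,

$$\varepsilon^{-3}w=Hu+c+\nu e+O(\Lambda\varepsilon).$$

For small $\varepsilon$, Lemma 3.2 applies. Its part b) shows that nearby equilibria belong to $\mathcal T$.

Let $d$ be supported in $J$. Apply part c) to $d-(e^Td)e_j$, for some $j\in J$. This gives

$$d^THd\ge\tfrac\eta4\|d\|^2-\Lambda(e^Td)^2 .$$

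The matrix (8) equals $(\partial_m\theta)ee^T+\varepsilon H+O(\Lambda\varepsilon^2)$. It is therefore positive definite on $J$.

*Case $m>4L\varepsilon^2$.* Now $v=me_o$. The equation $w_o=0$ gives $|m-\hat m(s)|\le\Lambda\varepsilon m$. In particular, $m<m_0$, and $s$ is positive and comparable to $m$. By B), $\partial_m\psi=O(m)$ between $m$ and $\hat m(s)$. For $j\ne o$, A), (9) and Lemma 3.3 yield

$$w_j=p_o-p_j\ge\gamma s^2+\tfrac14\varepsilon m-O\big(\Lambda\varepsilon(\varepsilon+m)m\big)>0 .$$

Hence $J=\{o\}$, and nearby equilibria belong to $\mathcal T$. The only relevant entry of (8) is $\partial_m\Gamma+O(\Lambda\varepsilon)>0$.

Since $\Gamma(-s_0,0)>0$, the point $v=0$ is an equilibrium at $-s_0$. Lemma 2.3 continues it to $s_0$. There $\Gamma(s_0,0)<0$, so $J\neq\emptyset$. The first case is excluded because $s_0>\Lambda\varepsilon^2$. Hence $v=me_o$ with $|m-m^*(s_0)|\le\Lambda\varepsilon$.

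On $[s_-,-s_0]$, the path from A) remains a regular path with $v=0$. On $[s_0,s_+]$, restrict to $v=me_o$. The restricted system is an $O(\Lambda\varepsilon)$ perturbation, in $C^1$, of the fixed system in A), so its regular path persists. The other candidates remain strictly below the level, because $\theta^*-\psi(s,0)\ge\gamma s_0^2$. Local uniqueness joins the three pieces. This proves a) and b).

Along the path, $e^Tu$ takes every value in $[0,L]$. When $\bar\tau=\tau_i$, Lemma 3.2 a) shows that register $i\bmod2$ is nonzero and that the other register is zero. This proves c).

Every restriction on $\varepsilon$ was of the form $\Lambda\varepsilon\le1$. □

## 5 The penalty method

**Theorem 5.1** *From an instance of the problem in Lemma 2.4, one can compute in polynomial time rational $Q\succ0$ and $b$, with the condition number of $Q$ bounded by an absolute constant, such that the following hold for $S=1$.*

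*a) PEN($\rho$) has a regular path on $(0,\infty)$. For $0<\rho<\frac13$, its point is the only KKT point.*

*b) Along this path, $x(\rho)\to(b_o/Q_{oo})e_o$ as $\rho\to\infty$, and $b_o/Q_{oo}>1$.*

*c) The unique global minimizer of (CCOP) has support $\{o_1\}$.*

### 5.1 The instance

The objective is a sum of two functions with disjoint variables. The first involves the candidates and a reference variable $x_*$. With $\xi_j=x_j-2x_*$, it is

$$\sum_j(3x_j^2-8x_j)+3x_*^2-4x_*+4\varepsilon\big(\xi^TH\xi+\zeta c^T\xi\big),\qquad\zeta=\varepsilon^2 . \tag{10}$$

The second is $x^TQ_0x-2b_0^Tx$. It involves the two incumbents and $K$ auxiliary variables, where $K$ is a large absolute constant. Put

$$x^0=\big(\tfrac{13}5,\tfrac{13}{12},\tfrac12,\dots,\tfrac12\big),\qquad Y_0=\operatorname{diag}\big(\tfrac{25}{169},\tfrac{144}{169},1,\dots,1\big),\qquad g=\frac{(KI+Y_0^2)x^0}{K+1},$$

$$Q_0=KI-(K-1)\frac{gg^T}{\|g\|^2},\qquad b_0=(Q_0+Y_0^2)x^0 .$$

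The eigenvalues of $Q_0$ are 1 and $K$, and $b_0=\beta_0g$ with $\beta_0=2+O(1/K)$. In this block,

$$x=\frac{\beta_0}{1+\rho}\,g+\rho(Q_0+\rho I)^{-1}(I-Y^2)x . \tag{11}$$

We keep $z_i=0$ for the reference and auxiliary variables, and check later that they are never tied.

The entries of $(Q_0+\rho I)^{-1}$ and their derivatives in $\rho$ are $O(1/K)$. On bounded $\rho$-intervals, the incumbent scores therefore converge in $C^1$, as $K\to\infty$, to

$$q_i^\infty=\frac{4y_i(x_i^0)^2}{(1+\rho)^2},\qquad i=1,2.$$

The auxiliary scores converge to $(1+\rho)^{-2}$. For every $K$, the incumbent scores are exactly 1 at $\rho=1$ and $Y=Y_0$.

With $s=\rho-1$ and $y=1-m$, the unperturbed candidate score is

$$\psi(s,m)=\frac{16y}{(3+\rho y^2)^2}.$$

**Lemma 5.2** *For every fixed $\bar\rho>1$ and all sufficiently large $K$, Condition 4.1 holds for $0\le\rho\le\bar\rho$.*

*Proof* We first treat the limit $K=\infty$. For $\rho\le1$, take $Y=Y_0$ and $m=0$. The level $4/(1+\rho)^2$ exceeds $\psi(s,0)$ for $\rho<1$, and the difference has a simple zero at $\rho=1$. Part B) is immediate.

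For $\rho\ge1$, write the level as $4\chi^2/(1+\rho)^2$. Then $y_i=\min\{1,\chi^2/(x_i^0)^2\}$ for the incumbents, and

$$y=2-\chi^2\quad\big(1\le\chi\le\tfrac{13}{12}\big),\qquad y=1-\tfrac{25}{169}\chi^2\quad\big(\tfrac{13}{12}\le\chi<\tfrac{13}5\big).$$

The candidate is tied precisely when

$$\chi=\frac{2\sqrt y\,(1+\rho)}{3+\rho y^2},\qquad\text{that is,}\qquad \rho=\frac{3\chi-2\sqrt y}{\sqrt y\,(2-\chi y^{3/2})}. \tag{12}$$

The denominator is positive, since $\chi y^{3/2}\le1$ on both ranges.

Put $r=\rho y^2/(3+\rho y^2)$. By (12), $r<\chi y^{3/2}/2$. Let $\bar y$ be the sum of $y_i$ over the tied incumbents. Condition (1) reads

$$\frac1{\bar y}+\frac{1-4r}y>0 . \tag{13}$$

For $\bar y=2-y$, it follows from $2r(2-y)<(y(2-y))^{3/2}\le1$. For $\bar y=1-y$, it follows from $4r(1-y)<\frac{26}5(y(1-y))^{3/2}<1$.

Logarithmic differentiation of (12) gives

$$\Big(1+\bar y\,\frac{1-4r}y\Big)\frac{d\chi}\chi=\Big(\frac1{1+\rho}-\frac{y^2}{3+\rho y^2}\Big)d\rho .$$

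Both brackets are positive. Thus $\rho$ increases from 1 to $\infty$ with $\chi$, and we obtain a regular path. At $\rho=1$, the right derivative of $m$ is $\frac12$.

Next we compare the level with the score of a candidate of mass zero. Put $\sigma=\sqrt y$ and $\Sigma=1+\sigma+\sigma^2+\sigma^3$. Substituting (12) shows that $\psi(s,m)-\psi(s,0)$ is a positive continuous multiple of

$$(1-\sigma)\big((3\chi-2)\Sigma-4\big). \tag{14}$$

For $1<\chi\le\frac98$, use $\Sigma\ge4y\ge4(2-\chi^2)$. The second factor is then at least

$$4(\chi-1)(5-\chi-3\chi^2)\ge\tfrac5{16}(\chi-1).$$

On $[\frac98,\frac{13}5]$, the function $\chi+\sigma$ is concave and exceeds 2 at both ends. There $(3\chi-2)\Sigma>(4-3\sigma)\Sigma\ge4$. This proves A) for $K=\infty$.

For large finite $K$, the regular path persists. The candidate still enters exactly at $\rho=1$, and the two smooth branches that meet there converge in $C^1$. Note that $\psi(s,m)-\psi(s,0)$ is $m$ times a fixed smooth function that vanishes at the origin. Along the limiting branch, $m$ and this function both have positive derivative at $s=0$. Hence the inequalities in A) persist near $s=0$. Away from $s=0$, they persist by compactness. Part B) also persists.

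It remains to verify C). Differentiating the linear system for $x$ gives the derivative bounds, because its matrix is at least $I$. If $v=0$ and $\zeta=0$, the unperturbed solution has $\xi=0$ and remains a solution for every small $\varepsilon$. Thus $P(\varepsilon,s,0,0)=0$. At $\varepsilon=0$,

$$P_j=-\frac{4y_jx_j}{3+\rho y_j^2}\,(2H\xi+\zeta c)_j .$$

At $\rho=1$ and $v=0$, the fraction is 1 and the linearization of $\xi$ is $v/2$. □

### 5.2 Convergence result

*Proof of Theorem 5.1* We choose $\bar\rho$ large, then $K$ large, and then $\varepsilon$ small. The first two are absolute constants.

Lemma 5.2 and Theorem 4.2 give a regular path on $(0,\bar\rho]$. In the limiting system, the reference and auxiliary scores are at most one quarter of the level. These variables are therefore not tied, and Lemma 2.2 gives a regular path of PEN($\rho$).

By (12), $\rho^2y\to(39/10)^2<20$ along the limiting path. Hence the point at $\bar\rho$ lies in

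$$\mathcal T=\{(\rho,z):\rho\ge\bar\rho,\ \operatorname{supp}(z)\subseteq\{1,o\},\ \rho^2z_1\le20\}.$$

On this set, $y_o=z_1$. The last term in (11) has norm at most $2z_1|x_1|$, uniformly in $K$. Also, $(3+\rho y_j^2)x_j=4+O(\Lambda\varepsilon)$ for every candidate. Up to errors that our choices make uniformly small, we obtain

$$\rho^2p_1=(26/5)^2,\qquad \rho^2p_o=\tfrac{16}9\rho^2z_1,\qquad \rho^2p_i\le16\quad(i\ne1,o).$$

An equilibrium in $\mathcal T$ therefore has $J=\{1,o\}$, and $\rho^2z_1$ is close to $(39/10)^2$. In particular, nearby equilibria belong to $\mathcal T$.

With $G=(Q+\rho Y^2)^{-1}$, we have

$$-\partial p_i/\partial z_i=x_i^2(1-4\rho y_i^2G_{ii}).$$

For $i=1$, this is at least $-3x_1^2=-O(\rho^{-2})$. For $i=o$, it is close to $16/9$. The mixed derivative vanishes, so (1) holds.

Lemma 2.3 extends the path to all $\rho\ge\bar\rho$. On it, $x_i\to0$ for $i\ne o$, and $\rho y_o^2\to0$. This gives b), with $b_o/Q_{oo}$ close to $4/3$.

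Half the Hessian form of the penalized objective in a direction $(d,d')$ is

$$d^TQd+\rho\sum_i\big((x_id'_i+2y_id_i)^2-3y_i^2d_i^2\big).$$

Since $Q\succeq I$, the problem is convex for $\rho<\frac13$. Its strict local minimizer is then its only KKT point. This completes a).

For a candidate, $Q_{jj}=3+4\varepsilon H_{jj}$ and $b_j=4-2\varepsilon^3c_j$. By (5), $b_j^2/Q_{jj}$ is uniquely maximized at $o_1$, with a value near $16/3$. The reference variable has a value near $4/3$, and all remaining values are $O(1/K)$. This proves c). Finally, the spectrum of $Q$ lies in $[1,K]$. □

## 6 The regularization method

**Theorem 6.1** *From an instance of the problem in Lemma 2.4, one can compute in polynomial time rational $Q\succ0$ and $b$, with the condition number of $Q$ bounded by an absolute constant, such that the following hold for $S=1$. Let $t_1$ be the least $t$ for which $Q^{-1}b$ is the $x$-part of a feasible point of REG($t$).*

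*a) REG($t$) has a regular path on $(0,t_1)$. It is the only KKT branch with $x(t)\to Q^{-1}b$ as $t\uparrow t_1$.*

*b) Along this path, $x(t)\to(b_o/Q_{oo})e_o$ as $t\downarrow0$, and $b_o/Q_{oo}>1$.*

*c) The unique global minimizer of (CCOP) has support $\{o_1\}$.*

*Proof* Besides the incumbents and candidates, we use a reference variable $x_*$, a reserve variable $x_R$, and two groups $D,D'$ of $K^2$ auxiliary variables each. Again $K$ is a large absolute constant. Put

$$a=\frac5{2K^2}\Big(\sum_{i\in D}x_i-\sum_{i\in D'}x_i\Big),\qquad \xi_j=x_j-x_*,\qquad\zeta=\varepsilon^2,$$

and define

$$\begin{aligned}f={}&\sum_{i=1}^2\Big(K(x_i-a)^2-\tfrac14x_i\Big)+\tfrac14\sum_{i\in D}(x_i-2)^2+\tfrac14\sum_{i\in D'}\big(x_i-\tfrac15\big)^2+\tfrac72\big(x_R-\tfrac34\big)^2\\&+\tfrac14(x_*-2)^2+\sum_j\big(x_j-\tfrac32\big)^2+\varepsilon\big(\xi^TH\xi+2\zeta c^T\xi\big).\end{aligned}$$

The condition number is bounded by an absolute constant. For the candidates, $b_j^2/Q_{jj}$ is near $9/4$, and by (5) it is uniquely maximized at $o_1$. For every other variable, it is less than 2. This proves c).

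We keep $z_i=0$ for the reference and auxiliary variables. The incumbents contribute $O(1/K)$ to each auxiliary partial derivative. Therefore

$$a=\tfrac52\big(\min\{t,2\}-\min\{t,\tfrac15\}\big)+O(1/K), \tag{15}$$

and $a=0$ exactly for $t\le\frac1{10}$.

Write $\Psi(x)=(\frac32-x)x^2$. When the respective upper bound has a positive multiplier, the scores are

$$q_i=x_i^2\big(K(a-x_i)+\tfrac18\big),\qquad p_R=\tfrac72\big(\tfrac34-x_R\big)x_R^2\le\tfrac7{32},$$

$$p_j=\Psi(x_j)-\varepsilon x_j^2(H\xi+\zeta c)_j. \tag{16}$$

The reference and auxiliary scores are at most $(\frac14(2-t)_++o(1))t^2$, and hence below $0.3$. Here and below, $o(1)$ denotes an error made uniformly small by the choice of $K$ and $\varepsilon$.

*Step 1: $1<t<t_1$.* The unconstrained minimizer has $x_1=x_2=\frac92+O(1/K)$. All its other entries have modulus at most $2+o(1)$. Thus $t_1=x_1/2=\frac94+O(1/K)$.

Take $z_1=z_2=\frac12$, so that $x_1=x_2=2t$. For $2.1\le t<t_1$, only the incumbent bounds are active. Their multipliers are positive because $Q^{-1}b$ is infeasible. For $1.1\le t\le2.1$, the incumbent scores are of order $K$ and exceed all other scores.

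In (2), we have $d_1=-d_2$, so $d^TQd\ge K(d_1^2+d_2^2)$. By (15), $2\theta/x_1^3\le K/2$. Hence these points are regular.

At a KKT point with $t<t_1$ and $(t,x)$ near $(t_1,Q^{-1}b)$, only the incumbent bounds can be active. Such a point must have $z_1+z_2=1$ and $q_1=q_2>0$. For fixed $a$, the score $q_i$ is strictly decreasing in $x_i$ there. Hence $x_1=x_2$, which proves the uniqueness claim in a).

For $\frac25\le t\le1.1$, group $D$ is at its bound and group $D'$ is free. Eliminating these groups gives

$$a=\frac{5t-1}2-\frac{25}K\sum_{i=1}^2(a-x_i). \tag{17}$$

Thus the common incumbent score exceeds $\frac12$ for $1<t\le1.1$, and it equals $\frac12=\Psi(1)$ at $t=1$. The preceding regularity estimate for the incumbents remains valid on this range.

*Step 2: $\frac25\le t\le1.1$.* We verify Condition 4.1 with $s=1-t$ and $\psi(s,m)=\Psi(t/(1-m))$. Part C) follows from (16), because $x_j=t/(1-v_j)$ and $\xi_j=tv_j/(1-v_j)$. Also, $\Psi'(1)=0$.

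For $t\le1$, put $X=t/(1-m)$. By (17), a symmetric equilibrium of the unperturbed three-coordinate system satisfies

$$x_1=\frac{5t-1}2-\Big(\frac1K+\frac{50}{K^2}\Big)\Big(\frac{\Psi(X)}{x_1^2}-\frac18\Big),\qquad X=\frac t{2-2t/x_1}.$$

The implicit function theorem in $1/K$ gives a solution on $[\frac25,1]$, with $X=1$ exactly at $t=1$. As $K\to\infty$, it converges in $C^1$ to

$$m=\frac{1-t}{5t-1},\qquad X=\frac{t(5t-1)}{6t-2}.$$

For this limit,

$$X-t=\frac{t(1-t)}{6t-2},\qquad 1-X=\frac{(1-t)(5t-2)}{6t-2},\qquad X>0.7 .$$

The function $\Psi$ increases on $[0,1]$ and has a nondegenerate maximum at 1. Moreover, $X=1-\frac34s+O(s^2)$. The inequalities in A) therefore hold for large $K$.

Along this branch, $-D_zq$ is $K$ times a uniformly positive diagonal matrix plus a bounded matrix. The derivative $\partial_m\psi$ is bounded. This proves regularity and B).

The level exceeds $0.39$ throughout, so the reserve, reference and auxiliary variables are not tied. Theorem 4.2 continues the path to $t=\frac25$. There the only candidate with positive mass is $o$, and $t/y_o=1+o(1)$.

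*Step 3: $0<t\le\frac25$.* Apply Lemma 2.3 to the set $\mathcal T$ defined by

$$\operatorname{supp}(z)\subseteq\{1,2,R,o\},\qquad 0.9\le X:=t/y_o\le2 .$$

At an equilibrium in $\mathcal T$, we have $z_o\ge\frac59$. Thus $o$ is tied and $\theta\le\frac12+o(1)$.

For $t\le0.3$, we have $a\le t$. The incumbent scores are then at most $\frac18(9t/5)^2<\Psi(t)$.

Suppose first that $X\le\frac54$. Then $\theta>0.38$, so only $o$ and the incumbents can be tied. Since $z_o<1$, an incumbent is tied, and hence $t>0.3$. A tied incumbent has $x_i=a+O(1/K)$. Consequently,

$$y_o=z_1+z_2\le\frac{(6t-2)_+}{5t-1}+O(1/K)\le t+O(1/K).$$

It follows that $X>0.9$.

Suppose next that $X>\frac54$. Then $z_R\le y_o<0.32$, so $t\le x_R<0.6$. Since $p_R$ is unimodal in $x_R$,

$$\theta\ge p_R\ge\min\big\{\tfrac72(\tfrac34-t)t^2,\ 0.189\big\}\ge1.05\,\Psi(t).$$

The other candidates have scores $(1+o(1))\Psi(t)$, and the reference and auxiliary scores are smaller. As $p_o=\theta>0$, the bound on $x_o$ is active, and $X\le\frac32+o(1)<2$.

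In both cases, $J\subseteq\{1,2,R,o\}$ and $0.9<X<2$. Nearby equilibria therefore belong to $\mathcal T$. In addition, $\theta>\Psi(t)$, so an incumbent can be tied only if $t>0.3$.

We now check (2). By Cauchy–Schwarz, for $K\ge100$ the incumbent and auxiliary block contributes at least $\frac K2(d_1^2+d_2^2)$ to $d^TQd$. Put $\hat d_i=d_i/x_i^2$. The difference of the two sides of (2) is at least $\sum_{i\in J}C_i\hat d_i^{\,2}$, where

$$C_o=3X^3(X-1)+o(1)\ge-1,\qquad C_R=-2\theta x_R\ge-0.27,$$

and $C_1,C_2$ are bounded below by a positive multiple of $K$. The bound for $C_R$ is needed only when $R$ is tied. In that case $X>\frac54$, so $C_o>1$.

For large $K$, this form is positive definite subject to $\sum_{i\in J}\hat d_i=0$. Directions with $\hat d=0$ are covered by $Q\succ0$. Thus (2) holds, and the path extends to all $t>0$.

Finally, $x_i=O(t)$ for $i\ne o$. For $t\le0.3$, the reserve is tied, so $p_o=p_R=O(t^2)$. Hence $\partial_of\to0$. This proves b), with $b_o/Q_{oo}$ close to $3/2$. □

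**Corollary 6.2** *Consider PEN($\rho$) or REG($t$) with $S=1$ and a strongly convex quadratic objective whose condition number is at most a suitable absolute constant. Suppose it is promised that the path starting at the unconstrained minimizer is regular throughout and converges.*

*a) It is PSPACE-hard to decide whether the limit is a global minimizer of (CCOP).*

*b) It is PSPACE-hard to approximate the limit within $\frac12$ in the maximum norm.*

*c) There are such instances, of bit length polynomial in $n$, for which the active set changes $2^{\Omega(n)}$ times along the path.*

*Proof* Parts a) and b) follow from Lemma 2.4 and Theorems 5.1 and 6.1. For c), take the identity permutation on one bit and $T=2^r$. Then $n=O(r)$, and Theorem 4.2 c) applies. □

## 7 Conclusions

For the quadratic penalty and the Scholtes-type regularization, a path without singularities can be as hard to follow as any polynomial-space computation. This happens even when the cardinality-constrained problem itself is trivial. Unless P = PSPACE, no step-size rule or other shortcut reproduces the end of every regular path in polynomial time. Unless NP = PSPACE, no condition with short, efficiently checkable certificates is both necessary and sufficient for the path to reach the global minimizer.

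The results concern the exact path. They do not say that the geometric parameter updates in [1] are slow, since those updates may leave the path. The two possible limits in our construction are a constant distance apart, but their objective values are exponentially close. It remains open whether the paths are tractable after a random perturbation of the data, and whether the same hardness holds for every function in the class of [1].
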